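# The Optimal Accuracy Order of Coded Event-triggered Control with a Fixed Step Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded event-triggered control, each message raises or lowers the held input by one of $d$ steps stored in the actuator. This paper determines, up to constant factors, how many messages are needed to keep the tracking error of a smooth $n$th-order strict-feedback system within a small prescribed width. The answer is an explicit function of the width and the steps. The lower bound holds for every encoder that respects a fixed state bound, even one that knows the plant and the future, provided the input needed for exact tracking keeps varying. The upper bound is attained from any initial condition by a model-free encoder, which measures the error and its first $n-1$ derivatives without noise and transmits without delay. Consequently, the best accuracy that a fixed table can sustain as the message rate $\nu$ grows is of order $\nu^{-(n+1-1/d)}$. The steps $1,2^{-1/d},\dots,2^{-(d-1)/d}$ attain this order. Commensurate steps give only $\nu^{-n}$, however many are stored. For sign-and-magnitude strings of $m$ digits in base $p$, the optimal exponent is $n+1-2p^{-m}$.

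## 1 Introduction

Event-triggered control saves communication by updating the actuator only when needed (Åström and Bernhardsson, 1999; Tabuada, 2007). Coding saves more, because a short string can replace the value of the input. In the Coded Event-triggered Control (CEC) of Ji, Ge and Zhao (2024), a string of $m$ digits in an even base $p$ selects a sign and one of $p^m/2$ stored steps. Their controller brings the error into a prescribed set by a given time from any initial condition. Two questions about this architecture remain.

(i) **Communication cost.** How many messages does a prescribed performance require, and can that number be attained without a model?

(ii) **Code design.** What does a longer string buy, and which steps should be stored?

Concerning the first question, fixed, relative and switching thresholds and one-bit protocols are developed by Xing et al. (2017, 2019). Hua et al. (2025) combine one-bit triggering with prescribed performance control, which originates in Bechlioulis and Rovithakis (2008). Schaa and Berger (2026) give an event-triggered funnel controller for unknown first-order systems, with a lower bound on its inter-event times. Such results describe particular controllers and do not bound what every controller must transmit. Necessary rates are known for event-triggered stabilization of linear systems (Tallapragada and Cortés, 2016; Khojasteh et al., 2020), but there the receiver runs a model instead of adding stored steps.

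Concerning the second question, the natural benchmark is an error of order $\nu^{-n}$ at $\nu$ updates per unit time. This is the accuracy of sampled $n$th-order sliding modes (Levant, 1993) and of $n$th-order sigma-delta modulation (Daubechies and DeVore, 2003). It is also known that the arithmetic of a finite input set can decide whether reachable sets are discrete or dense (Bicchi, Marigo and Piccoli, 2002). To our knowledge, its effect on the message cost of tracking has not been determined.

This paper answers both questions for smooth strict-feedback systems. The contributions are as follows.

(i) We associate an explicit function $R$ with each step table. Let the prescribed width $\rho(t)$ have a bounded logarithmic derivative. If the ideal input keeps varying and the state stays bounded, the number $N(t)$ of messages satisfies $N(t)+t\ge c\int_0^tR(\rho)$ (Theorem 1).

(ii) We construct a model-free encoder with $N(t)\le C\int_0^tR(\rho)$, using noise-free error derivatives. It achieves entry capture from any initial condition, with bounded state and input and no Zeno behavior. The width may tend to zero, and neither $c$ nor $C$ depends on the normalized table (Theorem 2).

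(iii) We solve the resulting design problem. The best accuracy order of a fixed table of $d$ steps is $n+1-1/d$, and an explicit table attains it (Theorem 3 and Corollary 1). Thus, as the width tends to zero, a two-bit code with steps $1$ and $1/\sqrt2$ outperforms every fixed commensurate code of any length.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem statement

The plant is

$$
\begin{aligned}
\dot x_i&=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1},\quad i=1,\dots,n-1,\\
\dot x_n&=f_n(\bar x_n)+g_n(\bar x_n)u,\qquad y=x_1,
\end{aligned}\tag{1}
$$

where $\bar x_i=(x_1,\dots,x_i)$ and $x=\bar x_n$. The tracking error is $e=y-y_d$.

The actuator stores a **table** of positive steps $\omega_1,\dots,\omega_d$. It holds $u$ constant between messages, and each message causes one update

$$
u\leftarrow u+\omega_l\quad\text{or}\quad u\leftarrow u-\omega_l. \tag{2}
$$

We choose the unit of $u$ so that the largest step is $\omega_1=1$. The number of messages in $[0,t]$ is $N(t)$.

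The decoder of Ji et al. (2024) has the form (2) with $d=p^m/2$. Their encoder ties $l$ to the size of $|u|$. Here it may choose $l$ freely, so the lower bound covers their rule. As in their bit counts, transmission times are not charged for.

**Definition 1** (Ji et al., 2024). *Entry capture* with settling time $T>0$ and width $\rho$ means

$$
|e(t)|<\rho(t)\quad\text{for all }t\ge T. \tag{3}
$$

The objective is to achieve (3), with bounded state and input, using as few messages as possible.

**Assumption 1.** The functions $f_i,g_i$ are smooth, and $g_i>0$. Neither they nor bounds on them are known to the encoder of Section 4.

**Assumption 2.** The reference $y_d$ is of class $C^{n+1}$, with bounded derivatives of orders $0,\dots,n+1$. The width $\rho:[0,\infty)\to(0,1]$ is locally Lipschitz, and $|\dot\rho|\le\varsigma\rho$ almost everywhere for some constant $\varsigma$.

**Remark 1.** Constant widths, the usual exponential performance functions, and $\rho=e^{-\varsigma t}$ are all allowed. Smooth asymmetric boundaries, such as the tunnel boundaries of Ji et al. (2024), reduce to (3) by adding their midline to $y_d$.

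### 2.2 The ideal input

Let $\xi=(y,\dot y,\dots,y^{(n-1)})$. Its $i$th entry equals $g_1\cdots g_{i-1}x_i$ plus a smooth function of $\bar x_{i-1}$. Hence $x\mapsto\xi$ is a diffeomorphism of $\mathbb R^n$, and

$$
y^{(n)}=F(\xi)+G(\xi)u
$$

with $F,G$ smooth and $G>0$. Put $\xi_d=(y_d,\dots,y_d^{(n-1)})$. The *ideal input*

$$
u_d=\frac{y_d^{(n)}-F(\xi_d)}{G(\xi_d)}
$$

is bounded and has a bounded continuous derivative. Subtraction gives

$$
e^{(n)}=G(\xi)(u-u_d)+E,\qquad |E|\le C\sum_{i=0}^{n-1}|e^{(i)}|, \tag{4}
$$

where $E=F(\xi)-F(\xi_d)+(G(\xi)-G(\xi_d))u_d$. The estimate holds on any bounded set of states. On such a set, $G$ is also bounded above and away from zero.

The next assumption is used only for lower bounds.

**Assumption 3.** There are $\lambda,\ell,T_0>0$ such that every time interval of length $T_0$ contains an interval of length $\ell$ on which $|\dot u_d|\ge\lambda$.

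It holds for every periodic reference whose ideal input is not constant.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. In the proofs of Sections 3 and 4 they are independent of the table, and depend on $\rho$ only through $\varsigma$.

## 3 Main Results

### 3.1 Cost Function of a Table

A *word* is a finite list of signed steps, called its letters. We write $k$ for its length and $s$ for its sum.

**Definition 2.** For $0<\varepsilon\le1$, let

$$
R(\varepsilon)=\min_{\text{words with }s>0}\ \max\Big\{\Big(\frac s\varepsilon\Big)^{1/n},\ \frac ks\Big\},\qquad
\delta(\varepsilon)=\varepsilon R(\varepsilon)^n. \tag{5}
$$

The two terms describe competing costs. If the held input differs from $u_d$ by about $s$, the error must be corrected about $(s/\varepsilon)^{1/n}$ times per unit time. Moving the held input at unit speed, in increments of size $s$, takes $k/s$ messages per unit time.

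**Lemma 1.** *The minimum in (5) is attained, and the following hold.*

(i) *$\varepsilon^{-1/(n+1)}\le R(\varepsilon)\le\varepsilon^{-1/n}$. In particular, $R\ge1$, $\delta\le1$ and $\delta R\ge1$.*

(ii) *$R$ is nonincreasing and $\delta$ is nondecreasing.*

(iii) *Some word has sum in $[\delta/2,\delta]$, length at most $\delta R$, and all partial sums in $[-1,1]$.*

**Proof.** The one-letter word $(1)$ gives the value $\varepsilon^{-1/n}$. Any word that does at least as well has $s\le1$ and $k\le\varepsilon^{-1/n}$. There are finitely many such words, so the minimum is attained. A minimizer satisfies $R^{n+1}\ge(s/\varepsilon)(k/s)\ge1/\varepsilon$. This proves (i).

Part (ii) follows from (5) and the identity $\delta=\min\max\{s,\varepsilon(k/s)^n\}$.

A minimizer has $s\le\delta$ and $k\le Rs$. Repeating it $\lfloor\delta/s\rfloor$ times gives the sum and length in (iii). Now reorder the letters. While both signs remain, take a negative letter if the partial sum is positive, and a positive letter otherwise. The partial sums stay in $[-1,1]$ during this stage, and afterwards move monotonically to the total. $\square$

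By (ii) and $\delta=\varepsilon R^n$, both $\ln R$ and $\ln\delta$ are Lipschitz functions of $\ln\varepsilon$, with constants $1/n$ and $1$. Therefore, almost everywhere,

$$
\Big|\frac{d}{dt}\ln R(\rho(t))\Big|\le\frac\varsigma n,\qquad
\Big|\frac{d}{dt}\ln\delta(\rho(t))\Big|\le\varsigma. \tag{6}
$$

### 3.2 Lower Bound for All Encoders

We first show that an input value can be held only if it is close to the ideal input.

**Lemma 2.** *Let Assumptions 1–2 hold, and fix $X,\lambda>0$. There are $h_0,C_1>0$ with the following property. Suppose that, on an interval of length $h\le h_0$, the input is constant, $|x|\le X$, $|e|\le\varepsilon$ and $|\dot u_d|\ge\lambda$. Then, with $\Delta=C_1\varepsilon/h^n$,*

$$
h\le\Delta,\qquad |u-u_d|\le\Delta\quad\text{on that interval}. \tag{7}
$$

**Proof.** Take $h_0\le1$. Put $A=\varepsilon/h^n$, and let $M$ be the supremum of $|e^{(n)}|$ on the interval.

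By the mean value theorem for finite differences, each third of the interval contains, for each $i\le n$, a point where $|e^{(i)}|\le C\varepsilon/h^i$. Integrating from these points, successively for $i=n-1,\dots,0$, gives $|e^{(i)}|\le Ch^{n-i}(A+M)$. Hence $|E|\le Ch(A+M)$ in (4).

Choose $t_1$ in the first third and $t_2$ in the last third with $|e^{(n)}(t_i)|\le CA$. By (4),

$$
|u-u_d(t_i)|\le C(A+hM),\qquad i=1,2. \tag{8}
$$

Since $u_d$ is Lipschitz, $|u-u_d|\le C(A+hM+h)$ on the whole interval. Using (4) again gives $M\le C(A+hM+h)$. For small $h_0$ it follows that $M\le C(A+h)$.

As $u_d$ is monotone on the interval, (8) now yields

$$
\lambda h/3\le|u_d(t_2)-u_d(t_1)|\le C(A+h^2).
$$

After decreasing $h_0$, we obtain $h\le CA$, and then $|u-u_d|\le CA$. $\square$

**Theorem 1.** *Let Assumptions 1–3 hold, and fix $X,T>0$. There is $c>0$, independent of the table and depending on $\rho$ only through $\varsigma$, such that every message sequence that achieves (3) with $|x(t)|\le X$ for $t\ge T$ satisfies*

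$$
N(t)+t\ \ge\ c\int_0^tR(\rho(\tau))\,d\tau,\qquad t\ge T+T_0. \tag{9}
$$

*The sequence may be chosen with full knowledge of the plant and the future. The value $u(0)$ is arbitrary, and simultaneous messages are allowed.*

**Proof.** Let $J\subset[T,\infty)$ be an open interval of length $\ell$ on which $|\dot u_d|\ge\lambda$. Let $\varepsilon=\sup_J\rho$, and let $N_J$ count the messages in $J$. We claim that

$$
R(\varepsilon)\le C(N_J+1). \tag{10}
$$

Fix an integer $P\ge\max\{8,\ell/h_0\}$. Divide $J$ into $L=P(N_J+1)$ cells of length $h=\ell/L$. Call a cell *quiet* if its interior contains no message. Fewer than $L/8$ cells fail to be quiet, and (7) holds on every quiet cell. Put $b=\lceil3\Delta/(\lambda h)\rceil$. Since $h\le\Delta$,

$$
3\Delta/\lambda\le bh\le C\Delta. \tag{11}
$$

Suppose first that $b>L/4$. Then $\ell/4<C\Delta$, so $1/h\ge c\,\varepsilon^{-1/n}$. Lemma 1(i) gives (10).

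Suppose instead that $b\le L/4$. For at least $L-b-2N_J\ge L/2$ indices $i$, cells $i$ and $i+b$ are both quiet. Each message lies between the midpoints of at most $b$ such pairs. Hence, for some pair, the number $k$ of messages between the midpoints satisfies

$$
k\le\frac{2bN_J}{L}=\frac{2bhN_J}{\ell}\le CN_J\Delta .
$$

By (11), the change of $u_d$ between these midpoints has magnitude between $3\Delta$ and $C\Delta$. By (7), the change of $u$ has magnitude $s\in[\Delta,C\Delta]$. After reversing all signs if necessary, these $k$ messages form a word with sum $s$, and

$$
\frac ks\le CN_J,\qquad
\Big(\frac s\varepsilon\Big)^{1/n}\le\frac Ch\le C(N_J+1).
$$

This proves (10).

Finally, $[T,t]$ contains $\lfloor(t-T)/T_0\rfloor\ge1$ consecutive windows of length $T_0$. Choose one interval $J$ in each, and sum (10). By (6), $R(\rho)$ changes by a bounded factor over any time span of length $T+2T_0$. The sum of the left sides is therefore at least $c\int_0^tR(\rho)$, which proves (9). $\square$

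## 4 Coded Event-triggered Control with Matching Cost

The encoder measures $e,\dot e,\dots,e^{(n-1)}$, as is customary in funnel control. For a plant in normal form, this is state feedback. For (1) in general, these derivatives are causal functions of the noise-free output.

In this section, $R$ and $\delta$ stand for $R(\rho(t))$ and $\delta(\rho(t))$. Both can be computed from $n$, $\rho$ and the table.

**Step 1: Error transformation.** Following the auxiliary-function idea of Ji et al. (2024), choose any $\eta\in C^{n+1}$ with

$$
\eta^{(i)}(0)=e^{(i)}(0)\quad(0\le i<n),\qquad \eta(t)=0\quad(t\ge T).
$$

Put $\tilde e=e-\eta$, and let $\psi(z)=z/(1-|z|)$ for $|z|<1$. With $z_0=0$, define

$$
\zeta_i=\frac{\tilde e^{(i-1)}}{\rho R^{i-1}},\qquad
z_i=\zeta_i+\psi(z_{i-1})\quad(1\le i\le n),\qquad v=\psi(z_n). \tag{12}
$$

All these variables vanish at $t=0$. The recursion is of the type used by Berger, Ilchmann and Ryan (2021), here scaled by powers of $R$.

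**Step 2: Pulses.** The encoder stores an integer $j$ and an offset $\beta$, both initially zero. The actuator starts from $u(0)=0$, and at all times

$$
u=\beta-j. \tag{13}
$$

When $v$ reaches $j+1$, the encoder sends the step $-1$ and increases $j$ by one. When $v$ reaches $j-1$, it sends $+1$ and decreases $j$ by one. These messages are called *pulses*. A pulse is *outward* if it increases $|j|$, and *inward* otherwise. On its own, this rule is level-crossing sampling (Kofman and Braslavsky, 2006).

**Step 3: Offset.** The new ingredient moves $\beta$ toward the unknown ideal input, so that pulses become rare. It runs in consecutive rounds, the first starting at time zero. A round starting at $t_0$ has three parts.

1. *Counting.* Wait until $K=\lceil\delta(t_0)R(t_0)\rceil+1$ outward pulses have been sent. Let $t_1$ be the time of the last one.
2. *Decision.* At $t_1$, take the word of Lemma 1(iii) for $\varepsilon=\rho(t_1)$. Reverse its signs if the updated value of $j$ is positive.
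3. *Spelling.* After each pulse, beginning with the one at $t_1$, wait for the first time that $|v-j|=1/2$. Then send the next letter and add it to $\beta$. The round ends with the last letter.

The pulse rule remains active throughout.

**Theorem 2.** *Let Assumptions 1–2 hold. For every table and every initial condition, the encoder above produces a solution on $[0,\infty)$ with the following properties.*

(i) *$|e(t)-\eta(t)|<\rho(t)$ for all $t\ge0$. In particular, (3) holds.*

(ii) *$|x|$, $|u|$, $|v|$, $|j|$ and $|\beta|$ are bounded by $C$.*

(iii) *After a message at time $t$, at least $c\,\rho(t)R(\rho(t))^{n-1}$ time units pass before the next one.*

(iv) *For all $t\ge1$,*

$$
N(t)\le C\int_0^tR(\rho(\tau))\,d\tau. \tag{14}
$$

*The constants depend only on the plant, on $\varsigma$, and on a bound for $y_d+\eta$ and its first $n+1$ derivatives.*

**Proof.** Construct the solution from message to message. Let $[0,t^*)$ be the maximal interval on which it exists, all $|z_i|<1$, and the messages are locally finite.

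*Reduction to a scalar equation.* By (6), the logarithmic derivative $\mu_i$ of $\rho R^{i-1}$ satisfies $|\mu_i|\le2\varsigma$. We show by induction that

$$
|\psi(z_i)|\le C,\qquad \Big|\frac d{dt}\psi(z_i)\Big|\le CR,\qquad 0\le i<n. \tag{15}
$$

This is trivial for $i=0$. Suppose it holds for $i-1$, where $1\le i<n$. Then $\zeta_i=z_i-\psi(z_{i-1})$ is bounded, and

$$
\dot z_i=R\big(z_{i+1}-\psi(z_i)\big)-\mu_i\zeta_i+\frac d{dt}\psi(z_{i-1}).
$$

Since $R\ge1$, this gives $|\dot z_i+R\psi(z_i)|\le CR$. Thus $|z_i|$ decreases whenever $|\psi(z_i)|>C$. As $z_i(0)=0$, the first bound in (15) follows. It confines $z_i$ to a compact subset of $(-1,1)$, where $\psi'$ is bounded. The second bound follows too.

Consequently all $\zeta_i$ are bounded, and $|\tilde e^{(i)}|\le C\rho R^i\le C\delta$ for $i<n$. Hence $x$ is bounded.

Let $u_r$ be the ideal input for the reference $y_d+\eta$. It is bounded and Lipschitz. Apply (4) to this reference, and use (15) and $\rho R^{n-1}=\delta/R$. We obtain, almost everywhere,

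$$
\dot z_n=\frac R\delta\,G(\xi)\,(u-w),\qquad |w-u_r|\le C_0\delta, \tag{16}
$$

for a measurable function $w$ and a constant $C_0$. Put $W=\sup|u_r|+C_0$.

*Boundedness and existence.* Suppose $v$ reaches $j+1$ at time $t$. Then $\dot z_n>0$ on a set of positive measure in every left neighborhood of $t$. By (16) and the continuity of $u_r$ and $\delta$,

$$
u(t^-)\ge u_r(t)-C_0\delta(t). \tag{17}
$$

Likewise, $u(t^-)\le u_r(t)+C_0\delta(t)$ when $v$ reaches $j-1$.

Let $\bar\beta$ be the offset obtained by crediting each word in full at its decision time. Then $\bar\beta=\beta$ during counting. Lemma 1(iii) gives $|\beta-\bar\beta|\le2$ at all times.

An outward pulse that ends at $j>0$ starts from a nonnegative integer, so $u(t^-)\le\beta$ by (13). The opposite inequality holds if it ends at $j<0$. Thus (17) and its counterpart give, at every decision,

$$
\operatorname{sign}(j)\,\big(\bar\beta(t_1^-)-u_r(t_1)\big)\ge-C_0\delta(t_1). \tag{18}
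$$

It follows that $\bar\beta$ is lowered only when $\bar\beta\ge-W$, and raised only when $\bar\beta\le W$. Each change is at most one. Hence $|\bar\beta|\le W+1$ and $|\beta|\le W+3$.

By (17), $j$ can increase only when $\beta-j\ge-W$. Similarly, it can decrease only when $\beta-j\le W$. Therefore $|j|\le2W+4$ and $|v|\le2W+5$, and $u$ is bounded.

So $z_n$ also stays in a compact subset of $(-1,1)$, and (16) gives $|\dot v|\le CR/\delta$. Between consecutive messages, $v$ changes by at least $1/2$. Together with (6) and $\delta/R\le1$, this proves (iii).

If $t^*$ were finite, there would be finitely many messages before it. The state would be bounded, and every $z_i$ would stay away from $\pm1$. The solution could then be continued, a contradiction. Hence $t^*=\infty$, and (i) and (ii) hold.

*Number of decisions.* Fix a time interval $I$ of length one. Let $\delta_I$ and $R_I$ be the values at its left end. By (6), $\delta$ and $R$ stay within a factor $e^\varsigma$ of these values on $I$. We claim that

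$$
I\text{ contains at most }C/\delta_I\text{ decisions}. \tag{19}
$$

Put $D=|\bar\beta-u_r|$. Call a decision *far* if $D(t_1^-)>(C_0+1)\delta(t_1)$, and *near* otherwise.

At a far decision, (18) shows that $\bar\beta$ moves toward $u_r$. The move has size between $\delta/2$ and $\delta$, so $D$ drops by at least $\delta/2$. At a near decision, $D$ rises by at most $\delta$. Moreover, $D$ is bounded, and between decisions it is Lipschitz with the constant of $u_r$. The numbers of far and near decisions in $I$ therefore satisfy

$$
N_{\rm far}\le C/\delta_I+CN_{\rm near}. \tag{20}
$$

Now consider a near decision other than the first decision in $I$. Its counting phase $[t_0,t_1]$ lies in $I$. We show that $t_1-t_0\ge c\delta_I$, and may assume $t_1-t_0\le\delta_I$. The offset is constant during this phase, so nearness and (16) give $|\beta-w|\le C\delta_I$ almost everywhere on it.

Take an outward pulse of the phase other than the first, say from $j\ge0$ to $j+1$. Since the preceding pulse, $v$ has risen by one, while $u=\beta-j\le\beta$. By (16) and the bound on $\psi'(z_n)$, we have $\dot v\le CR_I$ during this time. The rise therefore takes at least $c/R_I$. The case from $j\le0$ to $j-1$ is symmetric.

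There are $K-1\ge c\delta_IR_I$ such pulses, and their time intervals are disjoint. Thus $t_1-t_0\ge c\delta_I$. Counting phases are disjoint as well, so $N_{\rm near}\le1+C/\delta_I$. With (20) and $\delta_I\le1$, this proves (19).

*Number of messages.* Since $j(0)=0$, inward pulses never outnumber outward pulses. A round whose word has length $k$ contains at most $K+k$ outward pulses and $k$ letters. Charge $2K$ when the round starts and $3k$ at its decision. Then $N(t)$ is at most the total charge up to time $t$.

By Lemma 1, each charge made in $I$ is at most $C\delta_IR_I$. Starts and decisions alternate, so (19) bounds the total charge in $I$ by $CR_I$. Summing over unit intervals and using (6) proves (14). $\square$

**Remark 2.** The scheme saves messages by concentrating some of them in short bursts. Short gaps are unavoidable. Apply Lemma 2 to two adjacent holds in an interval $J$ as above. If both last at least $h\le h_0$, the step between them is at most $2C_1\varepsilon/h^n$. For any fixed table, the shortest inter-event time is therefore $O(\varepsilon^{1/n})$. An analysis based only on the minimum inter-event time cannot reveal the savings established next.

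## 5 Optimal Step Tables

Theorems 1 and 2 reduce code design to the study of $R$. Write

$$
\gamma_d=n+1-\frac1d .
$$

The *rank* of a table is the dimension over $\mathbb Q$ of the span of its steps. Rank one means that the steps are commensurate.

We also use $\Omega(\varepsilon)=\varepsilon R(\varepsilon)^{n+1}$. By Lemma 1, $\Omega\ge1$, with equality if the table contains the step $\varepsilon^{1/(n+1)}$. Thus $\Omega$ measures the loss against a table tuned to the single width $\varepsilon$.

**Theorem 3.** *Let $n,d\ge1$.*

(i) *Every table of $d$ steps satisfies*

$$
\limsup_{\varepsilon\to0}\varepsilon R(\varepsilon)^{\gamma_d}\ge\tfrac12 .
$$

*If its rank is $r$, then $\limsup_{\varepsilon\to0}\varepsilon R(\varepsilon)^{\gamma_r}>0$. If $r=1$, then $R(\varepsilon)\ge c\,\varepsilon^{-1/n}$ for all $\varepsilon\in(0,1]$, with $c$ depending on the table.*

(ii) *For the table*

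$$
\omega_l=2^{-(l-1)/d},\qquad l=1,\dots,d, \tag{21}
$$

*there are $c,C>0$, depending only on $n$ and $d$, such that*

$$
c\,\varepsilon^{-1/\gamma_d}\le R(\varepsilon)\le C\varepsilon^{-1/\gamma_d},\qquad0<\varepsilon\le1 .
$$

(iii) *For Lebesgue-almost every table, $\ln R(\varepsilon)/\ln(1/\varepsilon)\to1/\gamma_d$ as $\varepsilon\to0$.*

(iv) *For every $\varepsilon_0\in(0,1]$ and every table of $d$ steps, even one chosen for this $\varepsilon_0$,*

$$
\max_{\varepsilon_0\le\varepsilon\le1}\Omega(\varepsilon)\ge\tfrac18\,\varepsilon_0^{-1/(d\gamma_d)} .
$$

*The table (21) attains this bound for all $\varepsilon_0$ simultaneously, within a factor depending only on $n$ and $d$.*

**Proof.** The number-theoretic tools are classical (Cassels, 1957). Let $\|\cdot\|$ denote distance to the nearest integer.

*Lower bounds.* Dirichlet's simultaneous approximation theorem gives, for every integer $Q\ge1$, an integer $q$ with

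$$
1\le q\le Q^{d-1},\qquad \|q\omega_l\|\le1/Q\quad(l=2,\dots,d).
$$

Also $\|q\omega_1\|=0$. Every word therefore satisfies $\|qs\|\le k/Q$. Put

$$
\varepsilon_Q=\frac1{2q(qQ)^n}.
$$

If $0<s<1/(2q)$, then $qs=\|qs\|$, and so $k/s\ge qQ$. If $s\ge1/(2q)$, then $(s/\varepsilon_Q)^{1/n}\ge qQ$. Hence $R(\varepsilon_Q)\ge qQ$, and

$$
\varepsilon_QR(\varepsilon_Q)^{\gamma_d}\ge\frac12\Big(\frac{Q^{d-1}}q\Big)^{1/d}\ge\frac12,
\qquad \Omega(\varepsilon_Q)\ge\frac Q2. \tag{22}
$$

Since $\varepsilon_Q\to0$ as $Q\to\infty$, the first claim of (i) follows.

Moreover, $\frac12Q^{-d\gamma_d}\le\varepsilon_Q\le\frac12$. For $\varepsilon_0\le1/2$, choose $Q=\lfloor(2\varepsilon_0)^{-1/(d\gamma_d)}\rfloor$. Then $\varepsilon_Q\ge\varepsilon_0$. Since $d\gamma_d\ge1$, we also have $Q\ge\frac14\varepsilon_0^{-1/(d\gamma_d)}$, and (22) gives the inequality in (iv). For $\varepsilon_0>1/2$, that inequality follows from $\Omega\ge1$.

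For a table of rank $r$, choose among the steps a basis over $\mathbb Q$ that contains $\omega_1=1$. Choose an integer $H\ge1$ such that each $H\omega_l$ is an integer combination of this basis. Apply Dirichlet's theorem to the other $r-1$ basis elements, and multiply the resulting integer by $H$. This gives $q\le HQ^{r-1}$ with $\|q\omega_l\|\le C/Q$ for all $l$. The same argument now yields $R(\varepsilon_Q)\ge cqQ$, and hence $\varepsilon_QR(\varepsilon_Q)^{\gamma_r}\ge c$.

If $r=1$, every positive sum is at least $1/H$, so $R(\varepsilon)\ge(H\varepsilon)^{-1/n}$. This completes (i).

*Tables without unusually small sums.* Suppose that, for some $\alpha\ge0$,

$$
\Big|\sum_la_l\omega_l\Big|\ge c\,|a|_1^{-(d-1+\alpha)}
\quad\text{for all }a\in\mathbb Z^d\setminus\{0\}. \tag{23}
$$

A minimizing word in (5) has $s\le\varepsilon R^n$ and $k\le Rs\le\varepsilon R^{n+1}$. Thus (23) gives $\varepsilon R^n\ge c(\varepsilon R^{n+1})^{-(d-1+\alpha)}$, which rearranges to

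$$
R(\varepsilon)\ge c\,\varepsilon^{-1/(n+1-1/(d+\alpha))}. \tag{24}
$$

For the reverse bound, take $Q=\lceil\varepsilon^{-1/(d\gamma_d)}\rceil$. The $(Q+1)^d$ sums with coefficients in $\{0,\dots,Q\}$ lie in $[0,dQ]$, and they are distinct by (23). Subtracting the two closest gives a word with

$$
k\le dQ,\qquad c\,Q^{-(d-1+\alpha)}\le s\le dQ^{1-d}. \tag{25}
$$

For this word, $k/s\le CQ^{d+\alpha}$. Since $d\gamma_d+1-d=nd$, we also have $(s/\varepsilon)^{1/n}\le CQ^d$. Hence

$$
R(\varepsilon)\le C\varepsilon^{-(d+\alpha)/(d\gamma_d)}. \tag{26}
$$

*The table (21).* The polynomial $Z^d-2$ is irreducible, so these steps are linearly independent over $\mathbb Q$. For $a\ne0$, the number $2\sum_la_l\omega_l$ is thus a nonzero algebraic integer of $\mathbb Q(2^{1/d})$. Its images under the $d$ embeddings into $\mathbb C$ have modulus at most $2|a|_1$, and their product is a nonzero integer. Therefore

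$$
\Big|\sum_la_l\omega_l\Big|\ge2^{-d}|a|_1^{1-d}.
$$

This is (23) with $\alpha=0$, so (24) and (26) prove (ii). Part (ii) gives $\Omega(\varepsilon)\le C\varepsilon^{-1/(d\gamma_d)}$, which completes (iv).

*Almost every table.* The case $d=1$ is contained in (ii). Let $d\ge2$ and $\alpha>0$. For each nonzero $a'=(a_2,\dots,a_d)\in\mathbb Z^{d-1}$, consider the tables with

$$
\Big\|\sum_{l\ge2}a_l\omega_l\Big\|<|a'|_1^{-(d-1+\alpha)} .
$$

They form a subset of $(0,1]^{d-1}$ of measure at most $2|a'|_1^{-(d-1+\alpha)}$. These measures have a finite sum, and almost every table has rank $d$. By the Borel–Cantelli lemma, almost every table satisfies (23). Letting $\alpha\to0$ along a sequence in (24) and (26) proves (iii). $\square$

To state the consequence for control, fix the plant, the reference, $x(0)$, $T$ and $\eta$. Let $X$ be at least the state bound of Theorem 2. For $\rho\equiv\varepsilon$, let $\nu(\varepsilon)$ be the infimum of $\limsup_{t\to\infty}N(t)/t$ over all message sequences that achieve (3) with $|x|\le X$. The *accuracy order* of a table is the supremum of the $\gamma>0$ for which $\nu(\varepsilon)=O(\varepsilon^{-1/\gamma})$ as $\varepsilon\to0$.

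**Corollary 1.** *Under Assumptions 1–3, a table of rank $r$ has accuracy order at most $n+1-1/r$. Every commensurate table has order exactly $n$. The largest order available with sign-and-magnitude strings of $m$ digits in an even base $p$ is*

$$
\boxed{\,n+1-\frac{2}{p^m}\,}
$$

*It is attained by the encoder of Section 4 with the table (21), where $d=p^m/2$, and also with almost every table of that size.*

**Proof.** Theorems 1 and 2 give $cR(\varepsilon)-1\le\nu(\varepsilon)\le CR(\varepsilon)$. Apply Theorem 3 and Lemma 1(i). $\square$

**Remark 3.** These results give a rule for choosing the table. For one width $\varepsilon$ known in advance, store a step close to $\varepsilon^{1/(n+1)}$. If one table must serve all widths in $[\varepsilon_0,1]$, use (21), which is optimal up to a constant by Theorem 3(iv).

Tuning is impossible when the width tends to zero. For $\rho=e^{-\varsigma t}$ with $\varsigma>0$, and under Assumption 3, the table (21) needs on the order of $e^{\varsigma t/\gamma_d}$ messages. A commensurate table needs on the order of $e^{\varsigma t/n}$. No table of $d$ steps achieves $o(e^{\varsigma t/\gamma_d})$ with bounded state.

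**Remark 4.** The steps need not be stored exactly. Rounding (21) to $B$ binary places changes the sum in (25) by at most $dQ2^{-B}$. This is at most $s/2$ when $Q^d\le c2^B$. The upper bound in Theorem 3(ii) therefore survives rounding, with a larger constant, as long as $\varepsilon^{-1/\gamma_d}\le c2^B$.

## 6 Illustrative Examples

The following comparisons evaluate the formulas above. They are not simulations.

**(Case I)** The second-order example of Ji et al. (2024) uses three-bit strings with steps $0.3$, $0.8$, $2.0$ and $4.8$. All are multiples of $0.1$, so the table has rank one. For any second-order problem satisfying Assumptions 1–3, Corollary 1 gives the following orders.

| Steps | Bits per message | Accuracy order |
|---|---|---|
| $1$ | 1 | $2$ |
| $0.3,\ 0.8,\ 2.0,\ 4.8$ | 3 | $2$ |
| $1,\ 2^{-1/2}$ | 2 | $5/2$ |
| $1,\ 2^{-1/4},\ 2^{-1/2},\ 2^{-3/4}$ | 3 | $11/4$ |

These orders describe small widths. At moderate widths a commensurate table with fine steps can be better, and (5) is the quantity to compare.

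**(Case II)** For the table $\{1,1/\sqrt2\}$, good words come from the continued fraction of $\sqrt2$. A word with $\nu=k/s$ shows that $R(\varepsilon)\le\nu$ at the width $\varepsilon=s/\nu^n$. For the table $\{1,1/2\}$, which has the same size, $R(\varepsilon)\le\nu$ requires $\varepsilon\ge1/(2\nu^n)$. The ratio of these two widths is $1/(2s)$ for every $n$.

| Sum $s$ | Length $k$ | $k/s$ (rounded) | Width ratio (rounded) |
|---|---|---|---|
| $3/\sqrt2-2$ | 5 | 41 | 4.1 |
| $5-7/\sqrt2$ | 12 | 239 | 9.9 |
| $17/\sqrt2-12$ | 29 | 1393 | 24 |
| $29-41/\sqrt2$ | 70 | 8119 | 58 |

The ratio grows like $\nu^{1/2}$. This is the additional half order of Corollary 1.

## 7 Conclusion

For smooth strict-feedback systems with a persistently varying ideal input, the message cost of a small prescribed width is given, up to constants, by the function (5). A model-free encoder attains this cost from any initial condition. The optimal accuracy order with $d$ fixed steps is $n+1-1/d$, and reaching it requires rationally independent steps.

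The construction assumes noise-free error derivatives and a channel without delay. Decoders that rescale their steps online, as in Brockett and Liberzon (2000), lie outside the class (2). Sharp constants and the effects of noise, delay and a finite clock resolution are not determined here.
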